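\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}

\title{Optimal Linear Codes for Gaussian Channels with Noisy Output Feedback via Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar Gaussian message is sent in finitely many uses of an additive white Gaussian noise (AWGN) channel, whose outputs return uncoded to the transmitter through a second AWGN channel. Mishra, Vasal and Kim found the sequential linear scheme of least mean squared error when every transmission has the same mean power. Their derivation uses a Kalman filter and a dynamic program with a four-dimensional state. We give a short, self-contained proof of their theorem. After the forward noise is split into the part that the transmitter learns and the part that it does not, one completion of a square expresses the error as the optimal value plus nonnegative terms. The same identity shows that their scheme is optimal among all linear schemes under the per-transmission power constraint. It also gives a short proof of the known linear optimum under a total power constraint.
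\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless channel unchanged~\cite{Shannon}, but it can greatly reduce the error after a fixed number of transmissions. On the AWGN channel with \emph{noiseless} feedback, the schemes of Elias~\cite{Elias57} and of Schalkwijk and Kailath (SK)~\cite{SK} obtain this gain by repeatedly sending the receiver's current estimation error.

With \emph{noisy} feedback, the transmitter no longer knows that error. Linear coding in this setting was studied by Elias~\cite{Elias67}, Butman~\cite{Butman}, and Chance and Love~\cite{CL}. Mishra, Vasal and Kim~\cite{MVK} introduced \emph{sequential} linear schemes, whose encoder stores a single real number. Their main theorem~\cite[Theorem~3]{MVK} gives the best such scheme for a Gaussian message under a peak power constraint, that is, a bound on the mean power of each transmission. More recently, Nam, Jang, Tripathi and Love~\cite{Nam} characterized the best linear scheme under a total power constraint.

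In this paper, we give an elementary proof of the theorem of~\cite{MVK}. That work first computes the best decoder for each encoder, which makes the error a complicated rational function of the encoder's coefficients. We keep the decoder weights as free variables. The error is then quadratic at each step, and one scalar identity yields the lower bound, the optimal scheme and its uniqueness. The contributions are the following.

\begin{itemize}
\item We prove the main theorem of~\cite{MVK} from a splitting of the noise (Section~\ref{sec:seq}) and a completion of a square (Section~\ref{sec:square}). For a Gaussian message under the peak power constraint, the proof gives optimality among \emph{all} linear schemes, including those that use less than the allowed power (Section~\ref{sec:opt}).

\item We recover the coefficients, the mean squared error (MSE) and the value function in the notation of~\cite{MVK}. A normalizing factor and two indices printed in its arXiv version need correction, as recorded in Remark~\ref{rem:misprints} (Section~\ref{sec:opt}).

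\item We deduce the optimal power allocation for linear schemes under a total power constraint. This gives a short proof of the optimum found in~\cite{Nam} (Section~\ref{sec:total}).
\end{itemize}

\section{Problem setup and prior work}

The message is $w\sim\mathcal N(0,\sigma_w^2)$. At times $t=0,\dots,T$, the transmitter sends $x_t$, a function of $w$ and $\tilde y_0,\dots,\tilde y_{t-1}$. The receiver and the transmitter then observe, respectively,
\[
y_t=x_t+n_t,\qquad \tilde y_t=y_t+\tilde n_t .
\]
Here $n_t\sim\mathcal N(0,\sigma_f^2)$ and $\tilde n_t\sim\mathcal N(0,\sigma_b^2)$, and the message and all noises are independent. We assume $\sigma_w,\sigma_f>0$ and $\sigma_b\ge0$. The decoder forms an estimate $\hat w$ from $y^T=(y_0,\dots,y_T)$, and its MSE is $\E(w-\hat w)^2$.

For a given $P>0$, the \emph{peak power constraint} is $\E x_t^2\le P$ for all $t$, and the \emph{total power constraint} is $\sum_t\E x_t^2\le(T+1)P$. We put $S=P/\sigma_f^2$ and $\beta=\sigma_b^2/\sigma_f^2$. Equalities between random variables hold almost surely, and $a\propto b$ means that $a$ is a nonzero deterministic multiple of $b$.

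\begin{definition}[Linear schemes]
A scheme is \emph{linear} if each $x_t$ is a linear combination of $w,\tilde y_0,\dots,\tilde y_{t-1}$ with deterministic coefficients.
\end{definition}

\subsection{Prior work on noiseless feedback}

When $\sigma_b=0$, the SK scheme starts with $x_0\propto w$ and continues at power $P$ with
\begin{equation}\label{eq:sk}
x_{t+1}\propto x_t-\frac{P}{P+\sigma_f^2}\,y_t .
\end{equation}
Its MSE is $\sigma_w^2/(1+S)^{T+1}$, which meets the rate-distortion bound; see~\cite{GN}.

\subsection{Prior work on noisy feedback}

The proof in~\cite{MVK} tracks the $2\times2$ error covariance of a Kalman filter together with the variance of the encoder's state. It solves the Bellman equation in these four variables through stationarity conditions, displaying the last three steps and then the general form. It compares sequential schemes only. Nam et al.~\cite[Theorem~3]{Nam} compare all linear schemes under the total power constraint, using the Karush--Kuhn--Tucker conditions of a matrix problem. We know of no earlier proof that the scheme of~\cite{MVK} is optimal among all linear schemes under the peak constraint for general $T$.

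Several ingredients of our proof have appeared before. Elias~\cite{Elias67} solved the case of two forward transmissions and studied iterated schemes. Recursion~\eqref{eq:Z} below can be read as an iteration of his two-transmission formula. Chance and Love~\cite[Lemmas~1 and~3]{CL} optimize the encoder for a fixed linear decoder and identify a noise floor, which corresponds to the last term of~\eqref{eq:split}. The closest precedent is Gattami~\cite{Gattami}, who uses the same splitting of the noise and transmits the encoder's estimate of the receiver's error. His objective is a time-averaged filtering error, and his gains differ from those below. Finally, completing squares and telescoping is the classical verification argument of linear-quadratic control~\cite{Astrom}. Our proofs assume no result from these works.

\section{Sequential linear schemes}\label{sec:seq}

\begin{definition}[Sequential linear schemes~\cite{MVK}]
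A linear scheme is \emph{sequential} if there are real numbers $\gamma_t$ and $c_t$ such that
\[
u_0=w,\qquad x_t=\gamma_tu_t,\qquad u_{t+1}=u_t+c_t\tilde y_t .
\]
\end{definition}

The variances $\sigma_{u,t}^2=\E u_t^2$ satisfy
\begin{equation}\label{eq:var}
\sigma_{u,t+1}^2=(1+\gamma_tc_t)^2\sigma_{u,t}^2+c_t^2(\sigma_f^2+\sigma_b^2),
\end{equation}
so they are all positive.

\subsection{Linear estimation}

In any linear scheme, $(w,y^T)$ is a centered Gaussian vector. The best decoder $\E[w\mid y^T]$ is therefore linear, and it suffices to consider estimates $\hat w=\sum_{t=0}^Tq_ty_t$ with real weights $q_t$.

Split the forward noise as $n_t=v_t+m_t$, where
\[
v_t=\frac{n_t+\tilde n_t}{1+\beta}=\frac{\tilde y_t-x_t}{1+\beta},
\qquad
m_t=\frac{\beta n_t-\tilde n_t}{1+\beta}.
\]
These jointly Gaussian variables have covariance $(\beta\sigma_f^2-\sigma_b^2)/(1+\beta)^2=0$, so they are independent. Their variances are
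\[
\sigma_v^2=\frac{\sigma_f^2}{1+\beta},\qquad \sigma_m^2=\frac{\sigma_b^2}{1+\beta}.
\]
The transmitter learns $v_t$ and learns nothing about $m_t$. The part of the decoding error that it can follow is
\begin{equation}\label{eq:e}
e_0=w,\qquad e_{t+1}=e_t-q_t(x_t+v_t).
\end{equation}

\begin{lemma}[Splitting the error]\label{lem:split}
For every encoder of finite power and all weights $q_t$, the noise $v_t$ is independent of $(e_t,x_t)$, and
\begin{equation}\label{eq:split}
\E(w-\hat w)^2=\E e_{T+1}^2+\sigma_m^2\sum_{t=0}^Tq_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\tilde y_t=x_t+(1+\beta)v_t$, induction shows that $x_t$ and $e_t$ are functions of $w,v_0,\dots,v_{t-1}$. This gives the first claim, and it shows that $e_{T+1}$ is independent of $(m_0,\dots,m_T)$. Now take the mean square of $w-\hat w=e_{T+1}-\sum_tq_tm_t$.
\end{proof}

\section{The effect of one transmission via completing a square}\label{sec:square}

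For $Z>0$, let $\nu(Z)=\sigma_v^2+\sigma_m^2Z$.

\begin{lemma}[One transmission]\label{lem:square}
In the setting of Lemma~\ref{lem:split}, fix $t$ and $Z>0$, and put $\nu=\nu(Z)$ and $\theta=P/(P+\nu)$. Then
\begin{equation}\label{eq:step}
\E e_{t+1}^2+Z\sigma_m^2q_t^2=(1-\theta)\,\E e_t^2+\Delta_t,
\end{equation}
where
\[
\Delta_t=\frac1\theta\,\E(q_tx_t-\theta e_t)^2+\nu q_t^2\Big(1-\frac{\E x_t^2}{P}\Big).
\]
Both terms of $\Delta_t$ are nonnegative if $\E x_t^2\le P$.
\end{lemma}

\begin{proof}
Since $v_t$ is centered and independent of $(e_t,x_t)$, the left side of~\eqref{eq:step} equals
\[
\E e_t^2-2q_t\E(e_tx_t)+q_t^2\E x_t^2+\nu q_t^2 .
\]
Expanding the right side gives the same expression, because $1/\theta-\nu/P=1$.
\end{proof}

After division by $Z$, identity~\eqref{eq:step} weights $\E e_{t+1}^2$ by $1/Z$ and $\E e_t^2$ by $1/(Z(1+P/\nu))$. To make these identities telescope, we define
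\begin{equation}\label{eq:Z}
Z_0=1,\qquad
Z_{k+1}=Z_k\Big(1+\frac{P}{\nu(Z_k)}\Big)=Z_k\Big(1+\frac{S(1+\beta)}{1+\beta Z_k}\Big).
\end{equation}

\section{Optimal sequential linear schemes}\label{sec:opt}

\subsection{The optimal scheme}

\begin{theorem}[Optimal encoding under the peak power constraint]\label{thm:main}
Let $d_t=P+\sigma_f^2+\sigma_b^2Z_{T-t}$. Under the peak power constraint, the least MSE over all linear schemes and all decoders is $\sigma_w^2/Z_{T+1}$. A linear scheme attains it, with its best decoder, if and only if
\begin{equation}\label{eq:opt}
\E x_t^2=P\quad(0\le t\le T),\qquad x_0\propto w,\qquad
x_{t+1}\propto x_t-\frac{P}{d_t}\,\tilde y_t\quad(0\le t<T).
\end{equation}
In particular, the sequential scheme with
\begin{equation}\label{eq:coef}
\gamma_t=\frac{\sqrt P}{\sigma_{u,t}},\qquad c_t=-\frac{\sqrt P\,\sigma_{u,t}}{d_t}
\end{equation}
is optimal, and it is the only optimal sequential scheme with all $\gamma_t\ge0$.
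\end{theorem}

\begin{proof}
\emph{Lower bound.} Apply Lemma~\ref{lem:square} at time $t$ with $Z=Z_{T-t}$, and call its parameters $\nu_t$ and $\theta_t$. Division by $Z_{T-t}$ gives
\[
\frac{\E e_{t+1}^2}{Z_{T-t}}+\sigma_m^2q_t^2=\frac{\E e_t^2}{Z_{T-t+1}}+\frac{\Delta_t}{Z_{T-t}} .
\]
Summing over $t$ and using~\eqref{eq:split}, we obtain
\begin{equation}\label{eq:identity}
\E(w-\hat w)^2=\frac{\sigma_w^2}{Z_{T+1}}+\sum_{t=0}^T\frac{\Delta_t}{Z_{T-t}} .
\end{equation}
The MSE is thus at least $\sigma_w^2/Z_{T+1}$, with equality exactly when every $\Delta_t$ vanishes.

\emph{Equality.} Whenever $q_tx_t=\theta_te_t$, we have $e_t-q_tx_t=q_tx_t\nu_t/P$. Since $d_t=P+(1+\beta)\nu_t$, recursion~\eqref{eq:e} then reads
\begin{equation}\label{eq:next}
e_{t+1}=q_t\Big(\frac{\nu_t}{P}\,x_t-\frac{\tilde y_t-x_t}{1+\beta}\Big)
=\frac{q_td_t}{(1+\beta)P}\Big(x_t-\frac{P}{d_t}\,\tilde y_t\Big).
\end{equation}

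Suppose that~\eqref{eq:opt} holds, so that $e_0\propto x_0$. Given $e_t\propto x_t$, choose $q_t\neq0$ with $q_tx_t=\theta_te_t$. Then $\Delta_t=0$, and for $t<T$, equation~\eqref{eq:next} gives $e_{t+1}\propto x_{t+1}$. These weights attain the bound.

Conversely, suppose that every $\Delta_t$ vanishes, so that $q_tx_t=\theta_te_t$ for all $t$. If $e_t\ne0$, then $q_t\ne0$, and hence $x_t\propto e_t$ and $\E x_t^2=P$. Moreover, $e_{t+1}\ne0$ by~\eqref{eq:next}, because $\tilde y_t$ contains noise independent of $x_t$. Starting from $e_0=w$, induction and~\eqref{eq:next} give~\eqref{eq:opt}.

\emph{Sequential schemes.} Here the power condition in~\eqref{eq:opt} says $\gamma_t^2\sigma_{u,t}^2=P$. When it holds, $x_0\propto w$ and $x_{t+1}\propto x_t+\gamma_tc_t\tilde y_t$. As $x_t$ and $\tilde y_t$ are linearly independent, the last condition in~\eqref{eq:opt} says $\gamma_tc_t=-P/d_t$. For $\gamma_t\ge0$, these two equations are~\eqref{eq:coef}.
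\end{proof}

\subsection{Interpretation of the optimal scheme}

Rule~\eqref{eq:opt} is the SK rule~\eqref{eq:sk} with the noise variance $\sigma_f^2$ replaced by $\sigma_f^2+\sigma_b^2Z_{T-t}$. The feedback noise is thus weighted by $Z_{T-t}$, the factor by which the remaining $T-t$ transmissions could reduce the variance of a fresh message. This explains why, for $\sigma_b>0$, the coefficients depend on the horizon.

To match the statement in~\cite{MVK}, only a change of variables remains. That paper sets
\begin{gather*}
\eta_0=(1+S)(1+\beta),\qquad \eta_1=1+\beta+S\beta,\qquad \eta_2=\beta,\\
\eta_3=S(1+\beta)(1+S),\qquad \eta_4=\eta_1+S(1+\beta),\\
K_1=\frac{\eta_1}{\eta_3},\qquad
K_{n+1}=\frac{\eta_1K_n^2+\eta_2K_n}{\eta_3K_n^2+\eta_4K_n+\eta_2}\quad(n\ge1).
\end{gather*}
We add the convention $1/K_0=0$.

\begin{corollary}[The form given by Mishra, Vasal and Kim]\label{cor:K}
For $n\ge0$, we have $Z_{n+1}=1+S+1/K_n$. Hence the optimal coefficients in~\eqref{eq:coef} are
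\begin{equation}\label{eq:cK}
c_t=-\frac{\sqrt S\,(\sigma_{u,t}/\sigma_f)}{\eta_0+\beta/K_n},\qquad n=T-t-1,
\end{equation}
and the optimal MSE is $\sigma_w^2/(1+S+1/K_T)$.
\end{corollary}

\begin{proof}
Put $L_n=Z_{n+1}-1-S$. Then $L_0=0$ and $1+\beta Z_{n+1}=\eta_1+\eta_2L_n$, so~\eqref{eq:Z} becomes
\[
L_{n+1}=L_n+\frac{S(1+\beta)(1+S+L_n)}{\eta_1+\eta_2L_n}
=\frac{\eta_3+\eta_4L_n+\eta_2L_n^2}{\eta_1+\eta_2L_n}.
\]
This is also the recursion for $1/K_n$, so $L_n=1/K_n$. Finally, $d_t/\sigma_f^2=1+S+\beta Z_{n+1}=\eta_0+\beta/K_n$ for $n=T-t-1$.
\end{proof}

\begin{remark}[Corrections to the printed formulas]\label{rem:misprints}
Formula~\eqref{eq:cK} is the update in~\cite[Theorem~3]{MVK}. Three accompanying formulas in the arXiv version need correction.
\begin{enumerate}
\item In the normalizing factor $\gamma_{t+1}$ of its Theorem~3, the first summand of the denominator should be $\sigma_{u,t}^2\big(1-S/(\eta_0+\beta/K_n)\big)^2$, as~\eqref{eq:var} shows.
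\item Its Lemma~2 indexes the optimal coefficient by $n=T-t$. The index $n=T-t-1$ of its Theorem~3 is the correct one.
\item Its Theorem~4 gives the MSE as $\sigma_w^2/\zeta_T$, where
\[
\zeta_T=\Big(1+S+\frac1{K_T}\Big)\frac{\eta_4+\eta_2/K_T}{\eta_1+\eta_2/K_T}=Z_{T+2}.
\]
This is the value for $T+2$ transmissions. With $T+1$ transmissions and $\beta=0$, it would violate the rate-distortion bound.
\end{enumerate}
\end{remark}

\begin{remark}[Linear decoders]
Identity~\eqref{eq:identity} uses neither the linearity of the encoder nor the Gaussian law of $w$. If the decoder is required to be linear, then $\sigma_w^2/Z_{T+1}$ is the least MSE over all encoders obeying the peak constraint, for any message that is independent of the noises and has $\E w^2=\sigma_w^2$. It is still attained by~\eqref{eq:coef}.
\end{remark}

\subsection{MSE of the optimal scheme}

\begin{corollary}[Decay of the MSE]
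If $\beta=0$, then $Z_{T+1}=(1+S)^{T+1}$. If $\beta>0$, then $Z_{T+1}/T\to S(1+1/\beta)$ as $T\to\infty$.
\end{corollary}

\begin{proof}
The first claim is immediate from~\eqref{eq:Z}. For the second, the increments $Z_{k+1}-Z_k=S(1+\beta)Z_k/(1+\beta Z_k)$ are at least $S$. Thus $Z_k\to\infty$, and the increments tend to $S(1+1/\beta)$.
\end{proof}

The value function of~\cite[Lemma~2]{MVK}, from which that paper derives its theorem, now follows as a consequence.

\begin{corollary}[Value function]\label{cor:value}
Consider sequential schemes with $\gamma_s=\sqrt P/\sigma_{u,s}$ for all $s$. Fix $t<T$ and arbitrary $c_0,\dots,c_{t-1}$. Let $\Sigma_{ww},\Sigma_{wu},\Sigma_{uu}$ be the entries of the conditional covariance matrix of $(w,u_t)$ given $y^t$. The least final MSE over $c_t,\dots,c_{T-1}$ is
\[
\Sigma_{ww}-\frac{\Sigma_{wu}^2}{\Sigma_{uu}+K_{T-t}\,\sigma_{u,t}^2},
\]
and it is attained by following~\eqref{eq:coef} from time $t$ on.
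\end{corollary}

\begin{proof}
See the Appendix.
\end{proof}

\section{Total power constraint}\label{sec:total}

For noisy feedback, the power allocation in~\cite[Theorem~6]{MVK} is computed numerically. Recursion~\eqref{eq:Z} reduces it to the inequality of arithmetic and geometric means. Equation~\eqref{eq:r} below is that of Nam et al.~\cite[Theorem~3]{Nam}, whose geometric ratio is $r^{-1/2}$. As they note, Agrawal, Love and Balakrishnan~\cite{ALB} had earlier used the same inequality to derive a geometric structure for linear feedback codes.

\begin{theorem}[Optimal encoding under the total power constraint]
Let $r>1$ be the unique solution of
\begin{equation}\label{eq:r}
G(r):=\sigma_v^2(T+1)(r-1)+\sigma_m^2(r^{T+1}-1)=(T+1)P .
\end{equation}
Under the total power constraint, the least MSE over all linear schemes and all decoders is $\sigma_w^2/r^{T+1}$. It is attained by the sequential scheme with
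\[
P_t=(r-1)\,\nu(r^{T-t}),\qquad
\gamma_t=\frac{\sqrt{P_t}}{\sigma_{u,t}},\qquad
c_t=-\frac{\sqrt{P_t}\,\sigma_{u,t}}{P_t+\sigma_f^2+\sigma_b^2r^{T-t}} .
\]
In particular, this allocation is uniform when $\sigma_b=0$.
\end{theorem}

\begin{proof}
On $[1,\infty)$, the continuous function $G$ increases strictly from $0$ to $\infty$, so $r$ is well defined. Given a feasible linear scheme, let $P_t=\E x_t^2$, and redefine
\[
Z_0=1,\qquad Z_{k+1}=Z_k\big(1+P_{T-k}/\nu(Z_k)\big).
\]
Use Lemma~\ref{lem:square} at time $t$ with $P_t$ in place of $P$. If $P_t=0$, then $x_t=0$, and~\eqref{eq:step} holds with $\theta=0$ and $\Delta_t=\nu q_t^2\ge0$. Thus~\eqref{eq:identity} still holds, and the MSE is at least $\sigma_w^2/Z_{T+1}$. For any positive powers $P_t$, the equality argument in Theorem~\ref{thm:main} also applies unchanged: this bound is attained by~\eqref{eq:coef} with $P$ replaced by $P_t$, including in $d_t$.

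It remains to maximize $Z_{T+1}$. Solving the recursion for the power gives
\[
P_{T-k}=\sigma_v^2\Big(\frac{Z_{k+1}}{Z_k}-1\Big)+\sigma_m^2(Z_{k+1}-Z_k).
\]
Over $k=0,\dots,T$, the ratios have product $Z_{T+1}$ and the differences have sum $Z_{T+1}-1$. By the inequality of arithmetic and geometric means,
\[
(T+1)P\ge\sum_{t=0}^TP_t\ge G\big(Z_{T+1}^{1/(T+1)}\big).
\]
Hence $Z_{T+1}\le r^{T+1}$. The stated powers are positive, give $Z_k=r^k$, and sum to $G(r)=(T+1)P$.
\end{proof}

\section{Conclusion}

Identity~\eqref{eq:identity} writes the MSE as its optimal value plus one nonnegative loss for each transmission. Setting these losses to zero gives the scheme of Mishra, Vasal and Kim and shows that, for a Gaussian message under the peak power constraint, no linear scheme improves on it. The argument relies on a linear decoder and on uncoded feedback. It does not cover schemes in which both the encoder and the decoder are nonlinear, or in which the receiver encodes its feedback.

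\begin{thebibliography}{12}

\bibitem{Shannon}
C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{Elias57}
P.~Elias, ``Channel capacity without coding,'' \emph{Proc. IRE}, vol.~45, no.~3, p.~381, 1957.

\bibitem{SK}
J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~12, no.~2, pp.~172--182, 1966.

\bibitem{Elias67}
P.~Elias, ``Networks of Gaussian channels with applications to feedback systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, no.~3, pp.~493--501, 1967.

\bibitem{Butman}
S.~Butman, ``A general formulation of linear feedback communication systems with solutions,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, pp.~392--400, 1969.

\bibitem{CL}
Z.~Chance and D.~J. Love, ``Concatenated coding for the AWGN channel with noisy feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, pp.~6633--6649, 2011.

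\bibitem{MVK}
R.~Mishra, D.~Vasal, and H.~Kim, ``Linear coding for AWGN channels with noisy output feedback via dynamic programming,'' arXiv:2103.10807; journal version in \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~8, pp.~4889--4906, 2023. Statement numbers and corrections refer to the arXiv text.

\bibitem{Nam}
H.~Nam, J.~Jang, V.~Tripathi, and D.~J. Love, ``KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels,'' arXiv:2609.32118, 2026.

\bibitem{GN}
R.~G. Gallager and B.~Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~6--17, 2010.

\bibitem{Gattami}
A.~Gattami, ``Optimal communication of states of dynamical systems over Gaussian channels with noisy feedback: The scalar case,'' arXiv:1506.00484, 2015.

\bibitem{Astrom}
K.~J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.

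\bibitem{ALB}
M.~Agrawal, D.~J. Love, and V.~Balakrishnan, ``An iteratively optimized linear coding scheme for correlated Gaussian channels with noisy feedback,'' in \emph{Proc. 49th Allerton Conf. Commun., Control, Comput.}, 2011, pp.~1012--1018.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Corollary~\ref{cor:value}}

\begin{proof}
From time $t$ on, the encoder is a sequential scheme that sends the Gaussian message $u_t$ in $T-t+1$ transmissions. Hence $y_s=h_su_t+\xi_s$ for $s\ge t$, where the $h_s$ are constants and $(\xi_t,\dots,\xi_T)$ is a centered Gaussian vector independent of $(w,u_t,y^{t-1})$. Here $h_t=\gamma_t$ and $\xi_t=n_t$. The vector is nondegenerate, since each $\xi_s$ contains the fresh noise $n_s$.

Apply Gram--Schmidt orthogonalization to the noises, and the same invertible transformation to the outputs. This replaces $y_{t+1},\dots,y_T$ by observations $g_su_t+\xi_s'$, where the $\xi_s'$ are independent standard Gaussians, independent also of $(w,u_t,y^t)$. Put $L=\sigma_{u,t}^2\sum_{s>t}g_s^2$. Gaussian conditioning gives
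\[
\operatorname{Var}(u_t\mid y_t,\dots,y_T)=\frac{\sigma_{u,t}^2}{1+S+L},
\qquad
\operatorname{Var}(w\mid y^T)=\Sigma_{ww}-\frac{L\,\Sigma_{wu}^2}{\sigma_{u,t}^2+L\,\Sigma_{uu}} .
\]
By the first formula, Theorem~\ref{thm:main} and Corollary~\ref{cor:K}, the largest possible $L$ is $Z_{T-t+1}-1-S=1/K_{T-t}$, and~\eqref{eq:coef} attains it. The second formula is nonincreasing in $L$, so substituting this value proves the claim.
\end{proof}

\end{document}
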